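# The Price of Score-Guided Feature Selection in Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive random feature distribution regression (A-RaDR) draws $rD$ Fourier features and keeps the $D$ with the largest scores, without reweighting them. We ask how much of the original kernel survives this step. For the Gaussian kernel on a ball of arbitrary dimension, we prove a spectral lower bound that holds for all selected subsets at once. If $r=(\log n)^{a+o(1)}$ stays bounded away from one, the worst-case excess risk under capacity exponent $b$ is, up to $n^{o(1)}$,
$$D^{-b/\theta}+n^{-b/(b+\theta)},\qquad \theta=2+2a .$$
The upper bound holds for every selection rule, including rules that reuse the training labels. The distribution variance score attains it, and so does kernel alignment for every fixed $r>1$. Consistency has a separate threshold at $\log r\asymp(\log n)^{2/3}$. Below it every rule is uniformly consistent, and above it both scores fail.

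## 1 Introduction

Random features turn a kernel method into a linear model with explicit coordinates (Rahimi and Recht, 2007). Since the coordinates are explicit, one can inspect them before fitting and spend the feature budget on the most promising ones.

This is done in two ways. The first samples features from a data-dependent law and corrects the change with importance weights, so the kernel remains the same. The second ranks a pool of candidates and keeps the best, so the kernel changes. Wang, Liu and Ding (2026) bring the second approach to distribution regression as A-RaDR. They show that selection improves a trace objective, report gains at small feature budgets, and leave its excess risk for future work.

A trace objective records the directions that selection strengthens. The risk also depends on the directions that it weakens. We therefore ask *how much of the kernel must survive, whichever features are kept, and whether the scores of A-RaDR do any better than an adversary.* We make three contributions.

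1. In Section 3, we show that for a fixed pool multiplier, a direction of kernel energy $\epsilon$ retains energy at least $\epsilon^{2+o(1)}$ in every selected subset, independently of the dimension.
2. In Section 4.1, we determine the worst-case rate exponent of A-RaDR. Discarding one percent of the pool can already change it.
3. In Sections 4.2 and 4.3, we locate the pool size at which consistency fails and give a simple safeguard.

## 2 Problem Setup and State-of-the-Art

### 2.1 Notation

Constants $C$, and those hidden in $\lesssim$, depend only on fixed parameters and never on $n$ or the dimension $d$. An event holds *whp* if its probability tends to one, uniformly over the models considered. Tensors carry the Hilbert–Schmidt norm, and $\|\cdot\|_n$ is the empirical $L^2$ norm.

### 2.2 Two-stage sampling and A-RaDR

The pairs $(P_i,y_i)_{i\le n}$ are i.i.d. from $\rho$, with $f_\rho(P)=\mathbb E[y\mid P]$. We observe $y_i$ and the empirical measure $\hat P_i$ of $N$ independent draws from $P_i$, which are conditionally independent of $y_i$. When $N=\infty$, we set $\hat P_i=P_i$.

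Let $\mu_P$ be the mean embedding for the kernel $e^{-\|x-x'\|^2/2}$. For $\eta=(\omega,\varphi)\sim N(0,I_d)\otimes\mathrm{Unif}[0,2\pi]$ and a signed measure $\sigma$, put
$$z_\sigma(\eta)=\sqrt2\int\cos(\omega^\top x+\varphi)\,d\sigma(x).$$
The linear distribution kernel is $K(P,Q)=\langle\mu_P,\mu_Q\rangle=\mathbb E[z_Pz_Q]$. We write $L$ for its integral operator on $L^2(\rho_X)$ and $\mathbf K_N$ for its Gram matrix on the observed bags.

A-RaDR draws i.i.d. candidates $\eta_1,\dots,\eta_{M_0}$, where $M_0=rD$, and forms $\hat{\mathbf z}_m=(z_{\hat P_i}(\eta_m))_{i\le n}$. It keeps the set $S$ of the $D$ highest scores. The *kernel alignment* (KA) score is $(\mathbf y^\top\hat{\mathbf z}_m)^2$. The *distribution variance* (DV) score is the empirical variance of the entries of $\hat{\mathbf z}_m$. For any $S$ of size $D$, define
$$\hat{\mathbf K}_S=\frac1D\sum_{m\in S}\hat{\mathbf z}_m\hat{\mathbf z}_m^\top,\qquad f_w(P)=\frac1{\sqrt D}\sum_{m\in S}w_mz_P(\eta_m).$$
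The predictor $\hat f_{\lambda,S}$ minimizes $n^{-1}\sum_i(y_i-f_w(\hat P_i))^2+\lambda\|w\|^2$. Its excess risk is measured by $\mathcal E(f)=\|[f]-f_\rho\|^2_{L^2(\rho_X)}$, where $[\cdot]$ clips to $[-1,1]$. Clipping cannot increase the error, so our lower bounds also hold without it.

**Assumption 1.** Fix $R\ge2$, $b>1$, $\beta\ge10$ and $c\in[1,2]$. The class $\mathcal C$ consists of all $\rho$, in all dimensions, such that instances lie in the ball of radius $R$, $|y|\le1$, and
$$f_\rho=L^{c/2}g\ \text{ with }\|g\|_{L^2}\le1,\qquad \mathcal N(t):=\operatorname{tr}L(L+t)^{-1}\le\beta t^{-1/b}\quad(t>0).$$

**Assumption 2.** In asymptotic statements, $D=n^{\kappa+o(1)}$, $r_0\le r\le n$ and $n^b\le N\le\infty$, for fixed $\kappa>0$ and $r_0>1$.

The condition on $N$ separates the effect of selection from within-bag noise.

### 2.3 Existing guarantees

Exact kernel ridge regression attains the rate $n^{-bc/(bc+1)}$ (Caponnetto and De Vito, 2007), and keeps it for large bags (Szabó et al., 2016; Bachoc et al., 2023). With exact inputs, order $n^{(b+c-1)/(bc+1)}\log n$ unselected features suffice (Rudi and Rosasco, 2017). Leverage sampling can use fewer features, but its analysis relies on importance weights (Avron et al., 2017; Bach, 2017).

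Top-$D$ selection by alignment is due to Shahrampour, Beirami and Tarokh (2018), following Sinha and Duchi (2016). Their theorem concerns the shape of the score. Wang and Shahrampour (2019) introduced general score matrices. We know of no earlier sharp excess-risk rate, or pool-size threshold, for unweighted selection.

The closest bounds that hold for all subsets concern erasure-robust frames (Fickus and Mixon, 2012). For matrices with independent Gaussian entries, erasing any fixed fraction of the columns costs only a constant factor, provided enough columns remain (Wang, 2014). For Fourier features, we find that erasure changes an exponent.

## 3 What Every Selection Preserves

We first bound the probability that a feature nearly misses a given contrast between bags. All proofs are in Appendix A.

For $0<\epsilon\le1$, $0<p\le1/2$ and $s\ge eR$, define
$$H=\tfrac12\log\tfrac1\epsilon+s^2+s\sqrt{2\log\tfrac1p},\qquad \Gamma=C_R\frac Hp\log^2\frac Hp,\qquad \lambda_*=\frac{p^2}8\,\Gamma^{-2H/\log(s/R)},\tag{1}$$
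where $C_R$ is a large constant depending only on $R$.

**Theorem 1.** Let $\sigma$ be a signed measure on the ball of radius $R$ with total variation norm at most one. If $\mathbb Ez_\sigma^2\ge\epsilon$, then $\Pr(z_\sigma^2<8\lambda_*)\le4p$.

Dimension-free sublevel estimates go back to Carbery and Wright (2001) and Nazarov, Sodin and Volberg (2001). Here we need the sharp exponent, because it becomes the exponent of the learning rate.

**Theorem 2.** Fix any $n$ bags in the ball, and take $p=1/(5000r)$ and $\lambda=\lambda_*$. With probability at least $1-4\det(I+Cr\mathbf K_N/(n\lambda))\,e^{-D/C}$ over the pool, every $S$ of size $D$ satisfies
$$\mathbf K_N\preceq\frac\epsilon\lambda\big(\hat{\mathbf K}_S+n\lambda I\big).\tag{2}$$

Two choices of $s$ matter. Taking $s^2=\log n/\log\log n$ in (1) gives
$$\lambda_*\ge\epsilon^{2+2a+o(1)}\quad\text{if }\epsilon=n^{-\alpha}\text{ and }r\le(\log n)^{a+o(1)}.\tag{3}$$
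Taking $s=eR$ gives, for fixed $c_0>0$ and large $n$,
$$\lambda_*\ge n^{-Cc_0^{3/2}}\quad\text{if }\epsilon=e^{-(\log n)^{1/4}}\text{ and }\log r\le c_0(\log n)^{2/3}.\tag{4}$$

A $k$th finite difference explains the exponent in (3). Its Fourier transform behaves like $(\omega/k)^k$. Its Gaussian energy is about $k^{-k}$ and comes from $|\omega|\approx\sqrt k$. On the band $|\omega|\le1/r$, only about $(kr)^{-2k}$ remains. For fixed $r$, this is the classical contrast between Gaussian and band-limited spectra (Widom, 1964). Theorem 2 shows that no other subset, in any dimension, is worse.

## 4 Risk Analysis for A-RaDR

### 4.1 The worst-case rate

**Theorem 3.** Let $r=(\log n)^{a+o(1)}$ with $a\ge0$, and set
$$\theta=2+2a,\qquad \alpha^*=\min\Big\{\frac{b\kappa}\theta,\ \frac b{b+\theta}\Big\}.$$

(i) For $0<\alpha<\alpha^*$ there is a deterministic $\lambda_n$ such that, for $\rho\in\mathcal C$, whp every $S$ satisfies $\mathcal E(\hat f_{\lambda_n,S})\le Cn^{-\alpha}$.

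(ii) For $\alpha>\alpha^*$ and $N=\infty$ there are $\rho_n\in\mathcal C$ such that, whp, DV selection has $\inf_{\lambda>0}\mathcal E(\hat f_{\lambda,S})\ge n^{-\alpha}$. If $a=0$, the same holds for KA.

(iii) Let $\theta'=2+2a$ for DV and $\theta'=2+a$ for KA. For $\alpha>b\kappa/\theta'$ and $N=\infty$ there are $\rho_n\in\mathcal C$ such that, whp, $\inf_w\mathcal E(f_w)\ge n^{-\alpha}$. This part requires only $r\ge(\log n)^{a+o(1)}$.

Thus DV has the same worst-case exponent as an adversary who sees all the data. The exponent does not involve $c$, so selection can also remove the benefit of additional smoothness. For example, take $b=c=2$, $D=n$ and $N=\infty$. Unselected features attain $n^{-4/5}$. Keeping the best $D$ of $1.01D$ candidates, by either score, has worst-case rate $n^{-1/2+o(1)}$.

Letting $a$ grow in part (iii) gives the following consequence.

**Corollary 1.** If $\log r/\log\log n\to\infty$, neither DV nor KA attains any polynomial rate uniformly over $\mathcal C$, however the weights are fitted.

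### 4.2 The consistency threshold

**Theorem 4.** There are constants $0<c_0<C_0$ with the following properties.

(i) If $\log r\le c_0(\log n)^{2/3}$, there is a deterministic $\lambda_n$ such that, for $\rho\in\mathcal C$, whp every $S$ satisfies $\mathcal E(\hat f_{\lambda_n,S})\le Ce^{-(\log n)^{1/4}}$.

(ii) If $\log r\ge C_0(\log n)^{2/3}$ and $N=\infty$, there are noiseless $\rho_n\in\mathcal C$ such that, whp, both DV and KA have $\inf_w\mathcal E(f_w)\ge1/C$.

The exponent $2/3$ comes from the Gaussian tail. A large pool lets all selected frequencies gather in a window of width $r^{-\Omega(1)}$ near $t\approx\sqrt{\log r}$. The characteristic function of a bounded distribution can vanish there to order about $t$. Such a bag has selected features of size $\exp(-\Omega((\log r)^{3/2}))$, and fitting it requires weights that ruin the predictions on other bags.

### 4.3 A safeguard

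Reserving part of the budget, as in defensive importance sampling (Hesterberg, 1995), replaces $\theta$ by one.

**Proposition 5.** Let $1\le r=n^{o(1)}$, and consider only sets $S$ that contain the first $\lceil D/2\rceil$ candidates. Then Theorem 3(i) holds for every $0<\alpha<\min\{b\kappa,\ b/(b+1)\}$.

## 5 Discussion and Conclusion

The pool multiplier has three worst-case regimes. Polylogarithmic multipliers preserve polynomial rates, with a reduced exponent. Larger multipliers preserve only consistency, and this too fails once $\log r$ exceeds a multiple of $(\log n)^{2/3}$.

These statements are asymptotic, their $o(1)$ terms decay slowly, and the hard models have dimension growing with $n$. They are compatible with the gains reported on benchmarks. Our upper bounds cover the leverage score of A-RaDR, but we have no matching lower bound for it. The exact exponent of KA for $a>0$ also remains open, as does the case of a nonlinear distribution kernel.

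## Appendix A. Technical Details

### A.1 Auxiliary results

We use four standard facts.

- If $F$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2s^2/2}$.
- A Hermite component of degree $j$ satisfies $\|F_j\|_4\le3^{j/2}\|F_j\|_2$.
- The Paley–Zygmund inequality gives $\Pr(Z^2\ge\mathbb EZ^2/2)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$.
- Over a class of VC dimension $v$, frequencies in $m$ samples are uniformly within $O(\sqrt{v\log m/m})$ of their probabilities, with probability tending to one.

Let $v_1,\dots,v_m$ be bounded i.i.d. vectors in a Hilbert space, with second moment $\Sigma$ and empirical second moment $\hat\Sigma$. Then
$$\mathbb E\det(I+t\hat\Sigma)\le\det(I+t\Sigma),\qquad t>0.\tag{5}$$
Indeed, by Cauchy–Binet the left side is $\sum_j(t/m)^j\binom mj j!\,e_j(\Sigma)$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues.

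The next lemma adapts the symmetrization argument of Györfi et al. (2002, Theorem 11.2).

**Lemma 1.** Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $v(\xi)$ be bounded with second moment $\Sigma$. Let $h_u(\xi)=h(\langle u,v(\xi)\rangle,\xi)$, where $h\in[0,2]$ is 1-Lipschitz in its first argument. With probability at least $1-4\det(I+48\Sigma/\varepsilon^2)e^{-m\varepsilon^2/32}$, all $\|u\|\le1$ satisfy
$$\|h_u\|_m\le16(\|h_u\|_{L^2}+\varepsilon),\qquad\|h_u\|_{L^2}\le16(\|h_u\|_m+\varepsilon).$$

*Proof.* We may assume $m\varepsilon^2\ge1$. Suppose some $u$ violates an inequality, and draw a second sample. By Markov's or Chebyshev's inequality, with probability at least $1/2$ the two empirical norms $A\ge B$ of $h_u$ satisfy $A>8(B+\varepsilon)$.

Pair the samples and condition on the unordered pairs. In the pooled empirical norm, the functions $\langle u,v\rangle$ form an ellipsoid whose squared semi-axes $a_j^2$ are the eigenvalues of the pooled $\hat\Sigma$. Drop the axes with $a_j\le\varepsilon/4$ and compare volumes. This gives an $\varepsilon/2$-net of size at most
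$$\prod_{a_j>\varepsilon/4}\frac{12a_j}\varepsilon\le\det(I+48\hat\Sigma/\varepsilon^2).$$
Some net point then has $A\ge8B+\varepsilon$, and hence $A^2-B^2\ge(A^2+B^2)/2\ge\varepsilon^2/2$. Under random swaps within pairs, Hoeffding's inequality bounds the probability of this by $2e^{-m\varepsilon^2/32}$ for each net point. A union bound and (5) finish the proof. ∎

### A.2 Proof of Theorem 1

The rotation and projection argument below is Kane's (2012). We need a version that is linear in the degree.

**Lemma 2.** Let $G\not\equiv0$ be a vector-valued polynomial of degree at most $\ell$, and let $X$ be standard Gaussian. For $1/2\le q<1$,
$$\mathbb E\big(\|\nabla G(X)\|/\|G(X)\|\big)^q\le C\ell/(1-q).$$

*Proof.* Factoring a nonzero trigonometric polynomial $g$ of degree at most $\ell$ gives $|g'/g|\le\ell+\sum_j|e^{it}-\zeta_j|^{-1}$, with at most $2\ell$ roots $\zeta_j$. By subadditivity, the circle average of $|g'/g|^q$ is at most $C\ell/(1-q)$.

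Regard $G$ as real-valued in each coordinate. Apply this bound to $g(t)=\langle Z,G(X\cos t+Y\sin t)\rangle$, with independent standard Gaussians $Y,Z$. Rotation invariance gives
$$\mathbb E\left|\frac{\langle Z,\nabla G(X)Y\rangle}{\langle Z,G(X)\rangle}\right|^q\le\frac{C\ell}{1-q}.$$
Given $X$, the expected logarithm of this ratio is $\mathbb E_Y\log\|\nabla G(X)Y\|-\log\|G(X)\|$. For any matrix $A$, the singular value decomposition and concavity of the logarithm give
$$\mathbb E\log\|AY\|\ge\log\|A\|+\mathbb E\log|Y_1|\ge\log(\|A\|/2).$$
Jensen's inequality completes the proof. ∎

Let $F(\omega)=\int e^{i\omega^\top x}d\sigma(x)$. Then $\mathbb E|F|^2=\mathbb Ez_\sigma^2\ge\epsilon$ and $\|\nabla^jF\|\le R^j$.

*Step 1: some derivative of low order is large.* Put $\Psi=\max_{j\ge0}s^{-j}\|\nabla^jF\|$. This is positive because $F$ is entire and nonzero. Taylor expansion of each $\nabla^jF$ gives $\Psi(\omega+v)\le e^{s\|v\|}\Psi(\omega)$, so $\log\Psi$ is $s$-Lipschitz. Hence
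$$\epsilon\le\mathbb E\Psi^2\le\exp(2\mathbb E\log\Psi+2s^2),$$
and $\Psi\ge e^{-H}$ outside an event of probability $p$. The maximizing index then satisfies $(R/s)^j\ge e^{-H}$. Thus $j\le k:=\lfloor H/\log(s/R)\rfloor$, where $1\le k\le H$.

*Step 2: polynomial approximation.* Let $\Lambda=\log(H/p)\ge2$ and $\ell=\lceil C_1H\Lambda\rceil$, with $C_1$ large in terms of $R$. Let $G$ be the Taylor polynomial of $F$ of degree $\ell$ at zero. Since $\mathbb E|Y_1|^j\le\sqrt{j!}$,
$$\sum_{j\le k}\mathbb E\|\nabla^j(F-G)\|\le\frac{(k+1)R^{\ell+1}}{\sqrt{(\ell+1-k)!}}\le e^{-\ell}.$$
Outside an event of probability $p$, all these errors are at most $\tau=e^{-\ell}/p$.

*Step 3: from the derivative to the function.* Define
$$U=\prod_{j<k}\max\Big\{1,\frac{\|\nabla^{j+1}G\|}{s\|\nabla^jG\|}\Big\},$$
where a factor is one if $\nabla^jG\equiv0$. Almost surely, $s^{-j}\|\nabla^jG\|\le U|G|$ for all $j\le k$.

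Take $q=1-1/\Lambda$. The arithmetic–geometric mean inequality and Lemma 2 give $\mathbb EU^{q/k}\le C\ell\Lambda/s^q$. Outside an event of probability $p$, therefore,
$$sU^{1/k}\le(C\ell\Lambda/p)^{1/q}\le\Gamma,$$
with $C_R$ a fixed multiple of $C_1^2$.

On the three good events, $e^{-H}\le(|F|+\tau)U+\tau$. For large $C_1$ we have $2\tau\le\Gamma^{-H}$, so
$$|F|\ge e^{-H}(s/\Gamma)^k-2\tau\ge(\Gamma/R)^{-H/\log(s/R)}-2\tau\ge\Gamma^{-H/\log(s/R)}.$$
Finally, $z_\sigma=\sqrt2|F|\cos(\varphi+\arg F)$, and the cosine has modulus below $p$ with probability at most $p$. ∎

### A.3 Proof of Theorem 2

We follow the small-ball method of Mendelson (2015). For $\|u\|\le1$, the measure $\sigma=n^{-1/2}\sum_iu_i\hat P_i$ has total variation norm at most one, and $\mathbb Ez_\sigma^2=u^\top\mathbf K_Nu/n$.

Apply Lemma 1 to the pool with
$$v=\hat{\mathbf z}/\sqrt{2n\lambda},\qquad h(x)=\min\{1,(2-|x|)_+\},\qquad\varepsilon^2=p.$$
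Its failure probability is the one claimed.

If $u^\top\mathbf K_Nu=n\epsilon$, Theorem 1 gives $\|h_u\|_{L^2}^2\le4p$. Hence $\|h_u\|_{M_0}^2\le2304p<1/(2r)$. Fewer than $D/2$ candidates therefore have $z_\sigma^2\le2\lambda$, and every $S$ satisfies $u^\top\hat{\mathbf K}_Su\ge n\lambda$. By rescaling, (2) holds for unit vectors with $u^\top\mathbf K_Nu\ge n\epsilon$. For the other unit vectors it is immediate. ∎

### A.4 Proofs of the upper risk bounds

Suppose that $\epsilon,\lambda\le1$ and
$$(r/\lambda)^{1/b}=o(\min\{D,n\epsilon\}).\tag{6}$$
Then $N\ge r/\lambda$ eventually, and $N\epsilon\to\infty$.

The operator $T=\mathbb E\,\mu_P\otimes\mu_P$ has the same nonzero spectrum as $L$. Moreover, $T_N=\mathbb E\,\mu_{\hat P}\otimes\mu_{\hat P}$ exceeds $T$ by a positive operator of trace at most $1/N$. Hence
$$\Delta(t):=\log\det(I+T_N/t)\le\int_t^\infty\frac{\mathcal N(u)}u\,du+\frac1{Nt}\le b\beta t^{-1/b}+\frac1{Nt}.$$
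In particular, $\Delta(\lambda/(Cr))=o(\min\{D,n\epsilon\})$.

Let $\hat{\mathbf K}_0$ be the Gram matrix of the pool features $M_0^{-1/2}(z_{\hat P}(\eta_m))_m$, and let $\Sigma_0$ be their second moment given the pool. Applying (5) over the bags, the pool, or both shows that
$$\mathbb E\det(I+A/t)\le e^{\Delta(t)}\quad\text{for }A=\mathbf K_N/n,\ \Sigma_0,\ \hat{\mathbf K}_0/n.\tag{7}$$

**Lemma 3.** Under (6), whp every $S$ that satisfies (2) has $\mathcal E(\hat f_{\lambda,S})\le C\epsilon$.

*Proof.* The source condition gives $f_\rho(P)=\langle u_\rho,\mu_P\rangle$ with $\|u_\rho\|\le1$. Write $\mathbf y=\mathbf f+\mathbf d+\boldsymbol\xi$, where $f_i=f_\rho(\hat P_i)$ and $d_i=f_\rho(P_i)-f_\rho(\hat P_i)$. For fixed $S$, ridge regression is linear in the response, so we treat the three parts separately.

Since $\mathbf f\mathbf f^\top\preceq\mathbf K_N$, inequality (2) gives
$$\min_w\big\{\|f_w-f_\rho\|_n^2+\lambda\|w\|^2\big\}=\lambda\,\mathbf f^\top(\hat{\mathbf K}_S+n\lambda I)^{-1}\mathbf f\le\epsilon.\tag{8}$$
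For a response $\mathbf v$, the ridge solution satisfies
$$\|f_w\|_n^2+\lambda\|w\|^2=\tfrac1n\mathbf v^\top\hat{\mathbf K}_S(\hat{\mathbf K}_S+n\lambda I)^{-1}\mathbf v\le\tfrac1n\mathbf v^\top\hat{\mathbf K}_0(\hat{\mathbf K}_0+\tfrac{n\lambda}rI)^{-1}\mathbf v,$$
because $\hat{\mathbf K}_S\preceq r\hat{\mathbf K}_0$. The right side does not depend on $S$. Its expectation is at most $1/N$ for $\mathbf v=\mathbf d$, and at most $\Delta(\lambda/r)/n$ for $\mathbf v=\boldsymbol\xi$, by (7). Both are $o(\epsilon)$. Thus whp, for all $S$ satisfying (2),
$$\|\hat f_{\lambda,S}-f_\rho\|_n^2+\lambda\|\hat w\|^2\le9\epsilon.$$

In pool coordinates, the predictor has squared norm $r\|\hat w\|^2\le9r\epsilon/\lambda$. Condition on the pool and apply Lemma 1 to this ball, with $h(x,\hat P)=|[x]-f_\rho(\hat P)|$ and $\varepsilon^2=\epsilon$. By (7), the failure probability tends to zero. The clipped squared error on a fresh empirical bag is therefore $O(\epsilon)$. Replacing that bag by its distribution adds $O((\|\hat w\|^2+1)/N)=O(\epsilon)$. ∎

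*Proofs of Theorems 3(i) and 4(i).* Take $\lambda=\lambda_*$. Condition (6) follows from (3) when $\alpha<\alpha^*$, and from (4) when $c_0$ is small. By (7), the event of Theorem 2 holds whp. Now apply Lemma 3. ∎

*Proof of Proposition 5.* Let $\mathbb Ez_\sigma^2=\epsilon=n^{-\alpha}$. The Hermite components of $F$ satisfy
$$\|F_j\|_2=\|\mathbb E\nabla^jF\|/\sqrt{j!}\le\min\{\sqrt\epsilon,\ R^j/\sqrt{j!}\}.$$
Use $\|F_j\|_4\le3^{j/2}\|F_j\|_2$ and split the sum at $j\log j=2\log(1/\epsilon)$. This gives $\|F\|_4\le\epsilon^{1/2-o(1)}$. By Paley–Zygmund, $\Pr(z_\sigma^2\ge\epsilon/2)\ge p_1=n^{-o(1)}$, uniformly in $\sigma$.

Apply Lemma 1 to the reserved candidates with $v=\sqrt{2/(n\epsilon)}\,\hat{\mathbf z}$, $h(x)=\min\{1,|x|\}$ and $\varepsilon=\sqrt{p_1}/32$. As in A.3, this gives (2) with $\lambda=p_1\epsilon/4096$. The failure probability vanishes by (7), since $\lambda^{-1/b}=o(Dp_1)$. Condition (6) also holds, so Lemma 3 applies. ∎

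### A.5 Tools for the lower bounds

From now on $N=\infty$, and $\rho_X$ has finitely many atoms. Our models have $|f_\rho|\le1/2$, so a prediction error $x$ remains at least $\min\{x,1/2\}$ after clipping.

To check capacity, suppose that $T\preceq\sum_lT_l$ with $T_l\succeq0$. Then
$$\mathcal N(t)\le\sum_l\operatorname{tr}T_l(T_l+t)^{-1}\le t^{-1/b}\sum_l(\operatorname{rank}T_l)^{1-1/b}(\operatorname{tr}T_l)^{1/b}.\tag{9}$$
A translation of length $\tau$ changes an embedding $\mu$ by some $\mu'$ with $\|\mu'\|\le\tau$. For translated atoms we use $(\mu+\mu')^{\otimes2}\preceq2\mu^{\otimes2}+2\mu'^{\otimes2}$.

**Lemma 4.** Fix $0<\tau\le1$ and $J=\lceil D\log^3n\rceil$ coordinates. Whp, every $v\in\mathbb R^{M_0}$ with at most $D$ nonzero entries satisfies
$$\Big|\sum_mv_m\sin(\tau\omega_{mj})\Big|\ge\tau\|v\|/C$$
for at least $J/C$ of these coordinates $j$.

*Proof.* The sines are independent and symmetric, with variance of order $\tau^2$ and fourth moment at most $3\tau^4$. By Paley–Zygmund, the inequality has probability bounded below for each $v$ and $j$. As $v$ varies, these events are unions of two half-spaces with $D$-sparse normals. They have VC dimension $O(D\log M_0)$, so their frequencies over $j$ are uniformly accurate to $o(1)$. ∎

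### A.6 Proof of Theorem 3(ii) and (iii)

*The model.* Choose $\bar r=(\log n)^{a+o(1)}$ with $r_0\le\bar r\le r$. An exponent $\alpha_1<\alpha$ and an integer $J=n^{\Theta(1)}$ will be specified later. Set
$$\zeta=(\bar r\log n)^{-2},\qquad m_0=\lceil\zeta^{-2}\log^2n\rceil,\qquad p=(2m_0)^{-b},\qquad\tau^2=(4J)^{1-b}.$$
Then $p\le\zeta$ and $p=n^{-o(1)}$. Take $k$ divisible by four with $k\log k\sim\alpha_1\log n$.

Let $P_x$ be the translate by $x$ of the triangular law $(1-|t|)_+dt$ on the first axis. That law has characteristic function $\chi(t)=4\sin^2(t/2)/t^2$, and $1-\chi(t)\asymp\min\{1,t^2\}$.

Let $\varrho\in(1,3/2)$ solve $1-2e^{-\varrho^2/2}+e^{-2\varrho^2}=0$; the left side changes sign on this interval. For a standard Gaussian $g$, the equation says that
$$\mathbb E(1-\cos\varrho g)^2=\mathbb E\sin^2\varrho g=:v_0>0.$$

The model has four groups of atoms, with equal masses within each group. The coordinates indexed by $l$ and $j$ below are distinct from one another and from the first.

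- *Steering*, of total mass $p$: the atoms $P_{\pm\varrho e_l}$ for $m_0$ coordinates $l$.
- *Signal*, of total mass $p^2$: two atoms $Q_\pm=\mathbb E\,P_{Xe_1}$. Here $2kX$ is a sum of $k$ independent signs, conditioned on their product being $\pm1$.
- *Nuisance*, of total mass $p^2$: the atoms $A_{j\pm}=P_{x_j\pm\tau e_j}$ for $2J$ coordinates $j$. Half have $x_j=0$ and half have $x_j=e_1/k$.
- *Anchor*: the atom $P_0$, with the remaining mass.

Let $f_\rho=K(\cdot,P_0)/4$, and let $y=f_\rho\pm1/2$ with an independent fair sign. All instances have norm at most two. We have $f_\rho=Lg$ with $g=\mathbf 1_{\{P_0\}}/(4\rho_X\{P_0\})$, and $\|g\|\le1$. The sum in (9) is at most seven. Since $\|L\|\le1$, the model lies in $\mathcal C$ for every $c\le2$.

*Step 1: both scores select a narrow band.* Every feature value is $\sqrt2\chi(\omega_1)$ times a number in $[-1,1]$, and this number is $\cos\varphi$ at the anchor. Whp the empirical frequency of each group, and of each steering atom, has relative error $O(\zeta)$. The DV score is therefore
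$$2p\chi(\omega_1)^2\Big[\frac1{m_0}\sum_l\big\{\cos^2\varphi\,(1-\cos\varrho\omega_l)^2+\sin^2\varphi\,\sin^2\varrho\omega_l\big\}+O(\zeta)\Big].$$
By Hoeffding's inequality and a union bound, the bracket is $v_0+O(\zeta)$ throughout the pool. The KA score is dominated by the anchor. Up to factors common to all candidates, the two scores are thus
$$\chi(\omega_1)^2(1+O(\zeta))\qquad\text{and}\qquad\chi(\omega_1)^2(\cos\varphi+O(\zeta))^2.$$

Suppose first that $\bar r$ exceeds a large constant. Whp more than $M_0/\bar r\ge D$ candidates have $|\omega_1|\le4/\bar r$, and more than $D$ have $|\omega_1|,\varphi\le4/\sqrt{\bar r}$. Comparing scores shows that every selected feature has
$$|\omega_1|\le W,\qquad W=C/\bar r\ \text{ for DV},\qquad W=C/\sqrt{\bar r}\ \text{ for KA}.$$
If $\bar r$ is bounded, choose $u>0$ with $\Pr(\chi(\omega_1)|\cos\varphi|\ge u)>1/r_0$. Whp all selected features have $\chi(\omega_1)\ge u/2$, and the same bounds follow.

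*Step 2: accurate predictors have large weights.* The definition of $Q_\pm$ gives
$$z_{Q_+}-z_{Q_-}=2\sqrt2\,\chi(\omega_1)\cos\varphi\,\sin^k(\omega_1/2k).$$
Restricting the following nonnegative integral to $\omega_1\in[\sqrt k,\sqrt k+2\pi]$, we obtain
$$f_\rho(Q_+)-f_\rho(Q_-)=\tfrac12\mathbb E\big[\chi(\omega_1)^2\sin^k(\omega_1/2k)\big]\ge(C\sqrt k)^{-k}=n^{-\alpha_1/2-o(1)}.$$
If $\mathcal E(f_w)\le n^{-\alpha}$, then $f_w(Q_+)-f_w(Q_-)$ is at least half as large, because $\alpha>\alpha_1$ and $p=n^{-o(1)}$.

Put $\tilde w_m=w_m\chi(\omega_{m1})\sin(\omega_{m1}/2k)$. By Step 1 and Cauchy–Schwarz,
$$|f_w(Q_+)-f_w(Q_-)|\le2\sqrt2\,(W/2k)^{k-1}\|\tilde w\|=n^{-\alpha_1\theta'/2+o(1)}\|\tilde w\|.$$
Consequently,
$$\mathcal E(f_w)\le n^{-\alpha}\quad\Longrightarrow\quad\|w\|^2\ge\|\tilde w\|^2\ge n^{\alpha_1(\theta'-1)-o(1)}.\tag{10}$$

*Step 3: proof of (iii).* Take $\alpha_1\in(b\kappa/\theta',\alpha)$ and $J=\lceil D\log^3n\rceil$. The target takes the same value at $A_{j+}$ and $A_{j-}$, whereas
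$$f_w(A_{j+})-f_w(A_{j-})=-\frac{2\sqrt2}{\sqrt D}\sum_{m\in S}w_m\chi(\omega_{m1})\sin(\varphi_m+\omega_m^\top x_j)\sin(\tau\omega_{mj}).$$
For $|t|\le1$ we have $|\sin\varphi|+|\sin(\varphi+t)|\ge|\sin(t/2)|$. So for one of the two values of $x_j$, the coefficient vector in this sum has norm at least $\|\tilde w\|/2$.

Suppose that $\mathcal E(f_w)\le n^{-\alpha}$. Since $\tau^2/D=n^{-b\kappa+o(1)}$, Lemma 4 and (10) give
$$\mathcal E(f_w)\gtrsim p^2\min\{1,\tau^2\|\tilde w\|^2/D\}\ge n^{-\alpha_1-o(1)},$$
a contradiction.

*Step 4: proof of (ii).* Here $\theta'=\theta$. By (iii), we may assume $\alpha^*=b/(b+\theta)<b\kappa/\theta$. Then $1-\alpha^*<\kappa$ and $b(1-\alpha^*)=\theta\alpha^*$. Choose $\alpha_1\in(\alpha^*,\alpha)$, and then $\alpha_0<\alpha^*$ close enough to $\alpha^*$ that
$$1-\alpha_0<\kappa,\qquad b(1-\alpha_0)<\alpha_0+\alpha_1(\theta-1).\tag{11}$$
Put $\epsilon=n^{-\alpha_0}$ and $J=\lceil n\epsilon\rceil$.

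Let $\hat p_A$ and $\bar y_A$ be the empirical frequency and mean response of an atom $A$. A nuisance atom has mass $p_*=p^2/(4J)$, and $np_*=n^{\alpha_0-o(1)}$. Whp all nuisance frequencies are therefore within a factor two of $p_*$. There are $O(J)$ atoms, and their noise sums are independent given the counts. By Chebyshev's inequality, $\|\bar y-f_\rho\|_n^2\lesssim\epsilon$ whp.

Suppose that, for some $\lambda>0$, the ridge solution $w$ has risk at most $n^{-\alpha}$. By Theorem 2, (3) and (8), there is $w^\circ$ with
$$\|f_{w^\circ}-f_\rho\|_n^2\le\epsilon,\qquad\|w^\circ\|^2\le n^{\alpha_0(\theta-1)+o(1)}.$$
By (10), $\|w^\circ\|^2\le\|w\|^2/2$. Comparing ridge objectives gives $\|\bar y-f_w\|_n^2+\lambda\|w\|^2\lesssim\epsilon$.

Set $u_A=\hat p_A(\bar y_A-f_w(A))$ and $Z_u=\sum_Au_Az_A$. The normal equations read $Z_u(\eta_m)=\lambda\sqrt D\,w_m$. Using (10) again,
$$\frac1D\sum_{m\in S}Z_u(\eta_m)^2=\frac{(\lambda\|w\|^2)^2}{\|w\|^2}\le\epsilon\,n^{-\alpha_0-\alpha_1(\theta-1)+o(1)}.\tag{12}$$

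We next show that the nuisance entries of $u$ satisfy
$$\sum_j(u_{j+}^2+u_{j-}^2)\lesssim p_*\epsilon,\qquad\sum_j(u_{j+}-u_{j-})^2\gtrsim p_*\epsilon.\tag{13}$$
The first bound follows from the bound on the residual. For the second, $u_{j+}-u_{j-}$ is a noise term plus a prediction-error term. The noise term is $1/(2n)$ times a sum of order $np_*$ independent signs. Whp its modulus is $\gtrsim\sqrt{p_*/n}$ for a fixed fraction of the indices $j$. For any fixed $\gamma>0$, the risk bound allows only $O(n^{1-\alpha})=o(J)$ nuisance atoms to have prediction error above $\gamma/\sqrt{np_*}$. Taking $\gamma$ small proves (13).

Now fix a deterministic $u$ satisfying (13), and a small $\iota>0$. Outside an event of probability $n^{-\Omega(1)}$, the numbers $\chi(\omega_1)$, $|\sin\varphi|$ and $|\sin(\varphi+\omega_1/k)|$ all exceed $n^{-\iota}$. Condition on everything except the nuisance coordinates of $\omega$. Taylor expansion writes $Z_u/(\sqrt2\chi(\omega_1))$ as a constant, plus the Gaussian variable
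$$-\tau\sum_j(u_{j+}-u_{j-})\sin(\varphi+\omega^\top x_j)\,\omega_j,$$
plus a sum of independent centered remainders. By (13), the Gaussian has variance $\gtrsim n^{-2\iota}\tau^2p_*\epsilon$, while the remainder has variance $\lesssim\tau^4p_*\epsilon$.

Since $\tau=n^{-\Omega(1)}$, the Gaussian density bound and Chebyshev's inequality give, for small $\iota$,
$$\Pr\big(Z_u^2<n^{-6\iota}\tau^2p_*\epsilon\big)\le n^{-\Omega(1)}.$$
As $u$ varies, these events have VC dimension $O(J)$, and $J/M_0=n^{-\Omega(1)}$ by (11). Whp their pool frequencies are therefore below $1/(2r)$, for all $u$ satisfying (13). The left side of (12) is thus at least
$$\tfrac12n^{-6\iota}\tau^2p_*\epsilon=\epsilon\,n^{-b(1-\alpha_0)-6\iota-o(1)}.$$
For small $\iota$, this contradicts (11) and (12). None of the good events depends on $\lambda$. ∎

### A.7 Proof of Theorem 4(ii)

*The model.* Let $\log\bar r=C_0(\log n)^{2/3}$. Let $t$ be the largest multiple of $2\pi$ not exceeding $\sqrt{\log\bar r}$, and put $k=t/\pi$. Choose $x_0\in(2\pi/t)\mathbb Z$ converging to a small positive constant.

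Write $\chi_t(\omega)=\chi(\omega-t)+\chi(\omega+t)$. Define three laws on the first axis by their characteristic functions:
$$\hat Q_\pm(\omega)=e^{\pm i\omega x_0}\big(\chi(\omega)\pm\tfrac12\chi_t(\omega)\big),\qquad\hat Q_0(\omega)=e^{i\omega x_0}\cos^k(\omega/2k).$$
Thus $Q_\pm$ are translates of the densities $(1\pm\cos tx)(1-|x|)_+$, and $Q_0$ is a translated and scaled sum of signs.

Give $Q_0$, $Q_-$ and $Q_+$ the masses $p$, $(1-p)/2$ and $(1-p)/4$, where $p$ is a small constant chosen after the limit of $x_0$. Spread the remaining mass over the translates of $Q_+$ by $\pm\tau e_j$, for $J=\lceil D\log^3n\rceil$ new coordinates, with $\tau^2=(4J)^{1-b}$. Let
$$y=f_\rho=\tfrac14\big(K(\cdot,Q_+)-\gamma K(\cdot,Q_-)\big),$$
where $\gamma$ is chosen so that $f_\rho(Q_-)=-f_\rho(Q_+)$.

As $t\to\infty$, the laws $Q_\pm$ approach $P_{\pm x_0e_1}$ weakly, and $Q_0$ approaches the point mass at $x_0e_1$. Hence $\gamma\to1$, and both $f_\rho(Q_+)$ and $f_\rho(Q_0)$ have positive limits. We have $f_\rho=Lg$ with $g$ supported on $Q_\pm$ and $\|g\|\le1$. The sum in (9) is at most four, so the model lies in $\mathcal C$.

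*Step 1: the selected frequencies gather at $\pm t$.* Put
$$\delta=\min\{1,\big||\omega_1|-t\big|\},\qquad\psi=\operatorname{Re}\,e^{i\varphi}(\hat Q_+-\hat Q_-)(\omega_1).$$
We have $\hat Q_+-\hat Q_-=\chi_t\cos(\omega_1x_0)+2i\chi\sin(\omega_1x_0)$. For large $t$, the formula for $\chi$ gives $1-\chi_t(\omega_1)\asymp\delta^2$ and $|\omega_1|\chi(\omega_1)\lesssim\delta^2$. For small $x_0$ it follows that
$$|\psi|\le1-\delta^2/C,\qquad\psi\ge1-C(\delta^2+\varphi^2).$$
Also $|\hat Q_0|\le\delta^2$. Finally, $|\hat Q_++\hat Q_-|\lesssim\delta$, since this bounded Lipschitz function vanishes at $\pm t$.

Whp all coordinates in the pool are at most $\log n$ in modulus. Replacing the translates by $Q_+$, and empirical frequencies by masses, then changes each normalized score by $n^{-\Omega(1)}$. Both scores are consequently positive multiples of
$$\psi^2+O(p\delta^2)+O(n^{-\Omega(1)}).$$

The event $\{\delta,\varphi\le\bar r^{-1/5}\}$ has probability $\gtrsim\bar r^{-2/5}e^{-t^2/2}\ge\bar r^{-9/10}$. Whp more than $D$ candidates fall in it. For small $p$, every selected feature therefore has $\delta\lesssim\bar r^{-1/5}$. Hence, for large $n$,
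$$|\hat Q_+|\ge\tfrac14,\qquad|\hat Q_0|\le(\delta/2k)^k\le\bar r^{-k/5}\le n^{-C_0^{3/2}/16}.$$

*Step 2: no choice of weights succeeds.* If $|f_w(Q_0)|\le f_\rho(Q_0)/2$, the atom $Q_0$ alone gives constant risk. Otherwise, $\|w\|\gtrsim n^{C_0^{3/2}/16}$.

The predictions at the $j$th pair of translates differ by
$$\pm\frac{2\sqrt2}{\sqrt D}\sum_{m\in S}v_m\sin(\tau\omega_{mj}),\qquad v_m=w_m\operatorname{Im}\big(e^{i\varphi_m}\hat Q_+(\omega_{m1})\big),$$
while their targets agree. Whp $|\sin(\varphi_m+\arg\hat Q_+(\omega_{m1}))|\ge M_0^{-2}$ throughout the pool, so $\|v\|\ge\|w\|/(4M_0^2)$. Lemma 4 gives
$$\mathcal E(f_w)\gtrsim\min\big\{1,\ \tau^2n^{C_0^{3/2}/8}/(DM_0^4)\big\}.$$
The quantities $1/\tau$, $D$ and $M_0$ are bounded by powers of $n$ that do not depend on $C_0$. For large $C_0$, the minimum equals one. ∎
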